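# On the Omnipresence of Nonunique Solutions and Nearly Optimal Spurious Minima in Piecewise Affine Network Training Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the approximation of a target function on a convex body by a neural network with piecewise affine activation functions and an arbitrary fixed architecture. Christof and Kowalczyk showed that such problems are ill-posed for some target. We show that they are ill-posed on every open set of targets. If all hidden layers have width at least two, then no selection of the $L^p$-best approximation map, $1<p<\infty$, is continuous on any nonempty open set. For $p=2$, a dense set of targets has a continuum of linearly independent best approximations, and a generic target has infinitely many spurious local minimizers in function space, with distinct loss values that converge to the optimal one. The last two effects persist under weight decay, where they concern minima in parameter space, unless an affine network is optimal. All three effects can fail for the squared ReLU.

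## 1. Introduction

The functions realized by a fixed network architecture typically form a nonconvex set, and this affects both the loss landscape and the well-posedness of training problems. Kainen, Kůrková, and Vogt [9] proved that best approximations by shallow networks cannot be selected continuously. Christof and Kowalczyk [4, Corollary 5.3] extended this to arbitrary depth: if the network image is not dense in $L^p$, then no selection of best approximations is continuous on a neighborhood of the origin. Since the image is a cone, this locates the failure on at least one ray. They add that the offending targets should form a comparatively small set [4, Remark 5.5], in line with Stechkin's theorem [11] on generic uniqueness. Targets with several solutions are also known for finite data sets [3] and for free-knot splines [2].

For activation functions with a nonconstant affine segment, [4, Theorem 3.1] moreover provides a continuum of spurious local minima for every nonaffine target. All of these minima realize one function, the best affine fit. For shallow ReLU networks, more is known. Ibragimov et al. [7] construct a special Lipschitz target with uncountably many realizations of spurious local minima, Jentzen and Riekert [8] obtain a hierarchy of local minima with distinct loss values, and Huang et al. [6] construct a polynomial target with a local minimum of every effective width.

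This paper shows that, for piecewise affine activations, both parts of [4] can be strengthened substantially. The targets with nonunique solutions are small in the sense of category, but they are dense, and so are those with a continuum of solutions (Theorem 3.1). Infinitely many spurious loss levels, accumulating at the optimum, occur for a generic target and one fixed architecture (Theorem 3.2). The origin in [4, Corollary 5.3] can be replaced by any point (Theorem 3.3). To our knowledge, these statements are new even for shallow ReLU networks. Dense nonuniqueness is known for Baire-typical compact sets [14], whereas smooth families such as rational functions give uniqueness on an open dense set [13].

The mechanism is as follows. Moving a kink of a solution by a distance $h$ changes the function by order $h^{3/2}$ in a strip of width $h$, but should cost only order $h^2$ in the loss. A small perturbation of the target inside the strip can reward this move while being orthogonal to every solution that is affine there. It then creates a new solution and keeps the old ones. Two obstacles have to be overcome. First, the new solution could branch off continuously from an old one. We exclude this by passing to a region in which the number of affine cells of the solutions is constant. Second, without weight decay a solution is only a limit of networks, and these may blow up just outside the domain. It is therefore not evident that the cost is quadratic. This is settled in Lemma 4.3.

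Section 2 fixes the setting, Section 3 states the main results, and Section 4 proves them. Section 5 discusses their sharpness.

## 2. Notation, preliminaries, and standing assumptions

Let $K\subset\mathbb R^d$, $d\ge1$, be compact and convex with nonempty interior $\Omega$, equipped with the Lebesgue measure. The norm of $L^p=L^p(K)$ is $\|\cdot\|_p$. For $p=2$ we write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. A set is *residual* if it contains a countable intersection of dense open sets. The letters $c,C$ denote positive constants.

We study networks
$$\psi(\alpha,x)=A_{L+1}\,\sigma_L\big(\cdots\sigma_1(A_1x+b_1)\cdots\big)+b_{L+1}\in\mathbb R$$
with hidden widths $w_1,\dots,w_L$ and parameters $\alpha=\{(A_i,b_i)\}$ in a Euclidean space $D$. **Unless stated otherwise, every $\sigma_i$ is continuous, piecewise affine with finitely many pieces, and not affine.** Put $\Psi(\alpha)=\psi(\alpha,\cdot)|_K$, and let $M_p$ be the closure of $\Psi(D)$ in $L^p$. We use two facts from [4]:

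- $\Psi(D)$ contains all affine functions [4, proof of Lemma 4.4].
- A signed Radon measure on $K$ that annihilates $\Psi(D)$ is zero [4, Theorem 4.2].

For $u\in L^2$ and $\lambda\ge0$, the training problem is
$$\text{Minimize}\quad J_u(\alpha):=\tfrac12\|\Psi(\alpha)-u\|^2+\tfrac\lambda2|\alpha|^2\qquad\text{w.r.t.}\quad\alpha\in D.\tag{P}$$
Its infimum is $V(u)$. The infimum of $J_u$ over any fixed nonempty subset of $D$ is continuous in $u$, and continuous in $(u,\lambda)$ for $\lambda>0$.

A *solution* is an $L^2$-limit of $\Psi(\alpha_k)$ for a minimizing sequence $\alpha_k$. The set of solutions is $\Pi(u)$. For $\lambda=0$, it is the set of best approximations from $M_2$, as in [4]. For $\lambda>0$, it is the set of realizations of the global minima of (P). Finally, let
$$N_\lambda:=\big\{u\in L^2\mid V(u)<\inf\{J_u(\alpha)\mid\Psi(\alpha)\text{ is affine}\}\big\}.$$
This is the open set of targets for which the network does better than its affine realizations.

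## 3. Main results on nonuniqueness and spurious local minima

**Theorem 3.1** (a continuum of solutions). *Let $\lambda\ge0$. The targets $u$ for which $\Pi(u)$ contains a linearly independent set with the cardinality of the continuum are dense in $N_\lambda$. For every $n$, the targets $u\in C^\infty(K)$ with at least $n$ solutions are dense in $N_\lambda$ as well.*

**Theorem 3.2** (infinitely many spurious loss levels).

1. *For a residual set of pairs in $\{(u,\lambda)\mid\lambda>0,\ u\in N_\lambda\}$, problem (P) has a sequence of local minima whose loss values decrease strictly to $V(u)$.*
2. *For $\lambda=0$ and a residual set of $u\in N_0$, the function $\frac12\|\cdot-u\|^2$ has a sequence of local minimizers on $M_2$ whose values decrease strictly to $V(u)$.*

*In both cases, each of these values is the infimum of $J_u$ over an open subset of $D$ that no continuous path of nonincreasing loss can leave.*

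**Theorem 3.3** (ill-posedness on every open set). *Let $1<p<\infty$ and $w_1,\dots,w_L\ge2$. There is no continuous map $\pi$ from a nonempty open set $U\subset L^p$ to $L^p$ such that $\pi(u)$ is a best approximation of $u$ from $M_p$ for all $u\in U$.*

The theorems cover arbitrary mixtures of ReLU, leaky ReLU, and PLU layers. Under the width condition of [4], the restriction to $N_\lambda$ is mild, as the argument of [4, Lemma 4.6] shows.

**Lemma 3.4.** *Let $w_1,\dots,w_L\ge2$ and $1<p<\infty$. A nonaffine $u\in L^p$ has no affine best approximation from $M_p$. In particular, $N_0$ consists of all nonaffine $u\in L^2$, and each such $u$ lies in $N_\lambda$ for all small $\lambda$.*

*Proof.* Let $\ell$ be affine, and let $y$ be realized by the network with widths $w_i-1$. Then $\ell+\mathbb Ry\subset\Psi(D)$. If $\ell$ is a best approximation, the measure $\operatorname{sgn}(u-\ell)|u-\ell|^{p-1}dx$ therefore annihilates all such $y$. Hence $u=\ell$. The remaining assertions follow because a best affine fit exists. ∎

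## 4. Moving break hyperplanes and proofs of main results

We begin with the structure of limits of networks. These may be discontinuous; compare the generalized responses of shallow networks in [5].

The *cells* of a finite set $\mathcal H$ of hyperplanes are the components of $\Omega\setminus\bigcup\mathcal H$. Call $\mathcal H$ *admissible* for $z$ if $z$ is a.e. equal to an affine function on each cell. Induction over the layers gives a number $R$ such that every element of $\Psi(D)$ has an admissible set of size at most $R$. Let $\mathcal P$ be the class of all functions with this property.

The intersection of two admissible sets is admissible, since finitely many affine subspaces of codimension two do not disconnect a convex open set. Thus every $z\in\mathcal P$ has a smallest admissible set $\mathcal H(z)$, and all its members meet $\Omega$. With $n(z)$ the number of its cells, define
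$$\kappa(z):=\begin{cases}2n(z)&\text{if }z\text{ is continuous},\\2n(z)+1&\text{otherwise.}\end{cases}$$
This integer is bounded on $\mathcal P$.

**Lemma 4.1.** *Let $1<p<\infty$, and let $z_k\in\mathcal P$ converge weakly to $z$ in $L^p$. Then $z\in\mathcal P$, $z_k\to z$ in $L^1$, and $\kappa(z)\le\liminf\kappa(z_k)$. If $\kappa(z_k)=\kappa(z)$ for all $k$, then moreover:*

1. *For large $k$, the hyperplanes and affine pieces of $z_k$ correspond bijectively to those of $z$, and they converge to them.*
2. *The $z_k$ and their cellwise gradients are uniformly bounded, and $z_k\to z$ in $L^p$. If $z$ is continuous, the convergence is uniform.*

*Proof.* It suffices to argue along subsequences. We may thus assume that $\kappa(z_k)$ is constant and that $\mathcal H(z_k)=\{H_k^1,\dots,H_k^l\}$, where $H_k^i\to H^i$ as oriented hyperplanes. A compact convex subset of a cell of $\{H^i\}$ lies in a single cell of $z_k$ for large $k$. The corresponding affine pieces converge weakly on a ball, so their coefficients converge. Hence $\{H^i\}$ is admissible for $z$ and $z_k\to z$ a.e. Boundedness in $L^p$ gives convergence in $L^1$.

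For each member of $\mathcal H(z)$, choose one index $i$ for which $H^i$ is this member. For large $k$, the chosen $H_k^i$ alone have at least $n(z)$ cells, and any further member of $\mathcal H(z_k)$ adds a cell. So $n(z_k)\ge n(z)$. In the case of equality there are no further hyperplanes and no further cells, which gives item 1 and the uniform bounds. If the $z_k$ are also continuous, they are uniformly Lipschitz on the convex set $K$, so they converge uniformly and $z$ is continuous. All assertions follow. ∎

In particular, $M_p\subset\mathcal P$.

**Lemma 4.2** (local normal form). *Let $z_0\in\mathcal P$ be nonaffine. There are Euclidean coordinates $x=(x',s)\in\mathbb R^{d-1}\times\mathbb R$, a closed ball $B\subset\mathbb R^{d-1}$ centered at $0$, and a cylinder $Z=B\times[-r,r]\subset\Omega$ with the following properties. The functions $z\in\mathcal P$ with $\kappa(z)=\kappa(z_0)$ in some $L^p$-neighborhood of $z_0$ are uniformly bounded together with their cellwise gradients, and they satisfy*
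$$z=\ell_z+j_z\,\mathbf 1_{\{s>g_z(x')\}}\quad\text{on }Z.\tag{4.1}$$
*Here $\ell_z,j_z,g_z$ are affine, $|g_z|\le r/2$ on $B$, and $g_z$ depends continuously on $z$. If $z_0$ is continuous, then $j_z=\beta_z(s-g_z(x'))$ with $\beta_z\ne0$. Otherwise $j_z$ has no zero in $Z$.*

For $d=1$, $B$ is a single point of measure one.

*Proof.* Some two cells of $z_0$ with a common facet carry different affine pieces. If $z_0$ is discontinuous, we can choose them so that the pieces differ at a point of the facet, for otherwise $z_0$ would be Lipschitz. Place the origin at a relative interior point of this facet that lies in $\Omega$ and, in the discontinuous case, at which the pieces differ. Let the facet lie in $\{s=0\}$. Choose $Z$ so small that it meets no other member of $\mathcal H(z_0)$ and, in the discontinuous case, no zero of the difference of the two pieces. Now apply Lemma 4.1. ∎

For $z$ as in (4.1), we move the graph of $g_z$ by a contraction toward $\xi:=(0,-r)$. Put
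$$T_hx:=x-h(x-\xi),\qquad z_h:=z\circ T_h,\qquad t:=s-g_z(x'),\qquad\theta:=\frac{(r+g_z(0))h}{1-h}.$$
For $0<h<1$, the map $T_h$ sends $K$ into $K$ and $Z$ into $Z$. Hence $z\in M_p$ implies $z_h\in M_p$. Since $t\circ T_h=(1-h)(t-\theta)$, the break of $z_h$ in $Z$ is at $t=\theta$. We write
$$\omega:=h\ \text{ if }z\text{ is continuous},\qquad\omega:=1\ \text{ otherwise.}$$
Then $|z_h-z|\le C\omega$.

Suppose that $u$ is bounded and that $|u-z|^{p-2}$ is integrable. The latter is automatic for $p\ge2$. Our next aim is the estimate
$$\|u-z_h\|_p^p\le\|u-z\|_p^p+Ch\omega\qquad\text{for small }h>0.\tag{4.2}$$
Outside a set of measure $O(|h|)$, the points $x$ and $T_hx$ lie in the same cell of $z$. Thus $\|z_h-z\|_1=O(h)$, which proves (4.2) for discontinuous $z$.

If $z$ is continuous, extend it to a Lipschitz function on $\mathbb R^d$. For both signs of $h$, the function $z-z_h-h\nabla z\cdot(x-\xi)$ is then $O(|h|)$ and vanishes outside a set of measure $O(|h|)$. The inequality
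$$|a+b|^p\le|a|^p+p\operatorname{sgn}(a)|a|^{p-1}b+C(1+|a|^{p-2})b^2,$$
valid for bounded $a,b$, now gives
$$\|u-z_h\|_p^p\le\|u-z\|_p^p+\Gamma h+Ch^2,\qquad\Gamma:=p\int_K\operatorname{sgn}(u-z)|u-z|^{p-1}\,\nabla z\cdot(x-\xi)\,dx.\tag{4.3}$$
We thus need $\Gamma\le0$. This does not follow directly from optimality, because $z_h$ need not lie in $M_p$ for $h<0$.

We use the following comparison. Write $\Delta_v(y):=|u+v-y|^p-|u-y|^p$. If $z$ and $z'$ are best approximations of $u$ and $u+v$ from $M_p$, then adding the two optimality inequalities gives
$$\int_K\big(\Delta_v(z')-\Delta_v(y)\big)\,dx\le\|u-y\|_p^p-\|u-z\|_p^p\qquad\forall y\in M_p.\tag{4.4}$$

**Lemma 4.3** (no first-order cost). *In the situation of (4.3), let $z$ be a best approximation of $u$ from $M_p$. Assume that, whenever $u_k\to u$ in $L^p$, the $u_k$ have, for large $k$, best approximations that converge uniformly to $z$. Then $\Gamma\le0$.*

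*Proof.* Suppose that $\Gamma>0$. For $k\in\mathbb N$, put $\rho=1/k$ and choose a network function $y_k$, defined on all of $\mathbb R^d$, with $\|y_k-z\|_p\le\rho^{p+1}$. For $h\ge0$, set
$$y:=y_k\circ T_{-h}\in\Psi(D),\qquad E:=\{x\in K\mid T_{-h}x\notin K\},\qquad q:=(y-z)\mathbf 1_E.$$
We have $|E|\le Ch$. By the intermediate value theorem, we can choose $h$ such that $h^{1/p}+\|q\|_p=\rho$. In particular, $\|u-z\|_{L^p(E)}\le C\rho$.

On $K\setminus E$, the $L^p$-distance between $y$ and $z_{-h}$ is at most $\rho^{p+1}$. On $E$, we have $|z_{-h}-z|\le Ch$. Hence (4.3) yields, as $k\to\infty$,
$$\begin{aligned}0\le e:=\|u-y\|_p^p-\|u-z\|_p^p&\le-\Gamma h+\int_E\big(|u-z-q|^p-|u-z|^p\big)dx+o(\rho^p)\\&\le-\Gamma h+C\rho^{p-1}\|q\|_p+o(\rho^p).\end{aligned}$$
Thus $e\le C\rho^p$. Moreover, $\|q\|_p\ge c\rho$ for large $k$. Otherwise, along a subsequence, $\|q\|_p=o(\rho)$ and $h=\rho^p(1+o(1))$, and the last line would be negative.

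Fix $\Lambda\ge1$, put $v=\Lambda q$, and let $z_k'$ be best approximations of $u+v$ that converge uniformly to $z$. Then $\|z_k'-z\|_{L^p(E)}=o(\rho)$. Consider the convex function $f(\tau):=\int_E|u-z+\tau q|^p\,dx$. We have
$$\int_K\Delta_v(z'_k)\,dx=f(\Lambda)-f(0)+o(\rho^p),\qquad\int_K\Delta_v(y)\,dx\le f(\Lambda-1).$$
By convexity, $f(\Lambda)-f(\Lambda-1)\ge(f(\Lambda)-f(0))/\Lambda$. So (4.4) gives
$$f(\Lambda)/\Lambda\le e+2f(0)+o(\rho^p)\le C\rho^p+o(\rho^p).$$
On the other hand, $f(\Lambda)^{1/p}\ge(c\Lambda-C)\rho$. The constants do not depend on $\Lambda$, and $p>1$. Choosing $\Lambda$ large and letting $k\to\infty$ gives a contradiction. ∎

We can now prove Theorem 3.3. The use of a fixed point theorem for this purpose goes back to the theory of Chebyshev sets [12].

*Proof of Theorem 3.3.* Suppose that $\pi$ exists. The function $\kappa\circ\pi$ is lower semicontinuous and takes finitely many values, so it attains its maximum on an open set. By Lemma 3.4, we may shrink $U$ so that Lemma 4.2 applies to all of $\pi(U)$. Let $C_0$ bound the cellwise gradients of these functions.

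By adding a small, rapidly oscillating sawtooth to a step function, we find $u\in U$ that is affine on each of finitely many boxes covering $K$, with $\partial_1u\ge C_0+1$ on each. For $z=\pi(u)$, the function $|u-z|^{p-2}$ is then integrable, since $p-2>-1$. If $z$ is continuous, Lemma 4.1 and the continuity of $\pi$ verify the assumption of Lemma 4.3. Hence (4.2) holds in either case.

Put $\bar z=(z+z_h)/2$ and $Q=\{x'\in B,\ |t|\le2\theta\}$. For small $h$, every $z'\in\pi(U)$ satisfies
$$\int_Q|z'-\bar z|\,dx\ge ch\omega.\tag{4.5}$$
Indeed, for fixed $x'$, the function $z'$ is affine on at least one of the intervals $|t|<\theta/2$ and $|t-\theta|<\theta/2$. The function $\bar z$ is affine on each half of this interval. At the midpoint, it has a change of slope (if $z$ is continuous) or a jump (otherwise) of size at least $c$. By scaling, its $L^1$-distance from the affine functions on the interval is at least $c\theta^2$ or $c\theta$, respectively.

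Fix a small $\delta>0$ and a large $\Lambda$. Take $h$ so small that $u+v\in U$ for all $v$ in the closed convex set $\{|v|\le\Lambda\mathbf 1_Q\}$. With $\operatorname{sat}$ denoting truncation to $[-1,1]$, the map
$$v\mapsto\Lambda\mathbf 1_Q\operatorname{sat}\Big(\frac{\bar z-\pi(u+v)}{\delta\omega}\Big)$$
sends this set continuously into itself. Its image is relatively compact, because a uniformly bounded subset of $\mathcal P$ is relatively compact in $L^p$ by Lemma 4.1. Schauder's theorem gives a fixed point $v$. Put $z'=\pi(u+v)$.

At each point of $Q$, regard $\Delta_v$ as a function of a real variable in a fixed bounded interval that contains the values of all elements of $\pi(U)$. It is decreasing if $v>0$ and increasing if $v<0$. For $|v|=\Lambda$ and large $\Lambda$, we have $|\Delta_v'|\ge\Lambda^{p-1}$. The fixed point equation therefore implies
$$\Delta_v(z')-\Delta_v(\bar z)\ge\Lambda^{p-1}\big(|z'-\bar z|-\delta\omega\big).$$
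For all $|v|\le\Lambda$, the oscillation of $\Delta_v'$ is at most $C(1+\Lambda^{p-2})$. Hence
$$\Delta_v(\bar z)-\tfrac12\Delta_v(z)-\tfrac12\Delta_v(z_h)\ge-C(1+\Lambda^{p-2})\omega.$$
Averaging (4.4) over $y=z$ and $y=z_h$ and using (4.2), we obtain
$$\int_Q|z'-\bar z|\,dx\le C\big(\delta+\Lambda^{1-p}+\Lambda^{-1}\big)h\omega,$$
with $C$ independent of $\delta$, $\Lambda$, and $h$. This contradicts (4.5). ∎

From now on, $p=2$. Let $W(u)\subset\mathcal P$ be the set of *weak* limits of $\Psi(\alpha_k)$ for minimizing sequences $\alpha_k$ of (P). It is nonempty, and it equals $\Pi(u)$ if $\lambda>0$. For $u\in N_\lambda$ it contains no affine function; for $\lambda=0$ this follows from the weak lower semicontinuity of the norm.

As in Asplund's work [1], we use the continuous convex function
$$\varphi(u):=\tfrac12\|u\|^2-V(u)=\sup_{\alpha\in D}\Big(\langle u,\Psi(\alpha)\rangle-\tfrac12\|\Psi(\alpha)\|^2-\tfrac\lambda2|\alpha|^2\Big).$$
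We need three elementary properties.

**(W1)** If $z\in W(u)$, then $\varphi(u+v)\ge\varphi(u)+\langle v,z\rangle$ for all $v$, and equality implies $z\in W(u+v)$. To see this, insert the minimizing sequence that defines $z$ into the supremum.

**(W2)** If $u_k\to u$ and $z_k\in W(u_k)$, then a subsequence of $z_k$ converges weakly to an element of $W(u)$. This follows from the continuity of $V$ and a diagonal argument. It remains true if the weight decay parameters vary and converge to some $\lambda>0$.

**(W3)** If $z\in\Pi(u)$ and $0<\eta<1$, then $W=\{z\}$ for the target $(1-\eta)u+\eta z$ and the parameter $(1-\eta)\lambda$. Indeed, up to a constant, the new objective is $(1-\eta)J_u+\frac\eta2\|\Psi(\cdot)-z\|^2$. For $\lambda=0$, this device is classical [11].

Let $\gamma(u)$ be the minimum of $\kappa$ on $W(u)$, and let $S(u)\subset W(u)$ be the set on which it is attained. For fixed $\lambda$, call $u_0$ *stable* if $\gamma$ is constant near $u_0$ and $W(u_0)$ is a singleton.

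**Lemma 4.4.** *Stable targets are dense. Every stable $u_0\in N_\lambda$ is the center of arbitrarily small open balls $U\subset N_\lambda$ on which $\gamma$ is constant and for which the following hold:*

1. *If $u_k\to u$ in $U$ and $z_k\in S(u_k)$, then a subsequence of $z_k$ converges to some $z\in S(u)$ as in items 1 and 2 of Lemma 4.1.*
2. *Lemma 4.2 applies to all of $S(U)$ with a common cylinder $Z$.*
3. *For $u\in U$, the realizations of every minimizing sequence are relatively compact in $L^2$. In particular, $W(u)=\Pi(u)$.*

*Proof.* By (W2) and Lemma 4.1, $\gamma$ is lower semicontinuous. Its maximum over any nonempty open set is therefore attained on an open subset. By Mazur's theorem [10, Theorem 1.20], a continuous convex function on a separable Banach space is Gâteaux differentiable on a residual set. At points of differentiability of $\varphi$, the set $W$ is a singleton by (W1). This proves density.

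Item 1 holds on any ball on which $\gamma$ is constant, since the weak limit from (W2) satisfies $\gamma\le\kappa(z)\le\liminf\kappa(z_k)=\gamma$. Applied at $u_0$, it shows that $S(U)$ lies in any prescribed neighborhood of the nonaffine element of $W(u_0)$ once $U$ is small. This gives item 2.

For item 3, let $\alpha_k$ be minimizing with $y_k=\Psi(\alpha_k)\rightharpoonup z$. Choose $\delta>0$ such that $u+v_k\in U$ for $v_k=\delta(y_k-z)$, and take $z_k\in S(u+v_k)$. The definition of $\varphi$ and (W1) give
$$\langle v_k,y_k\rangle-\big(J_u(\alpha_k)-V(u)\big)\le\varphi(u+v_k)-\varphi(u)\le\langle v_k,z_k\rangle.$$
Consequently,
$$\delta\|y_k-z\|^2\le J_u(\alpha_k)-V(u)+\delta\|y_k-z\|_1\|z_k-z\|_\infty.$$
The right-hand side tends to zero by Lemma 4.1 and item 2. ∎

The next lemma is the central step. We say that $y\in S(U)$ *breaks in* a set $Q\subset Z$ if the graph of $g_y$ meets $Q$.

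**Lemma 4.5** (creation of a solution). *Let $U$ be as in Lemma 4.4, let $u\in U$ be bounded, and let $z\in S(u)$. Let $P\subset B$ be a closed ball and $\varepsilon>0$. Then there are $\theta\in(0,\varepsilon)$, $\tau_*\in[0,1)$, and $v\in C_c^\infty(\Omega)$ with $\|v\|<\varepsilon$ and $u+v\in U$ such that, for*
$$Q:=\{x'\in P,\ \theta/2\le s-g_z(x')\le3\theta/2\},\qquad u_*:=u+\tau_*v,$$
*the following hold:*

1. *$S(u)$ and $S(u_*)$ have the same elements that do not break in $Q$.*
2. *For $\tau_*<\tau\le1$, every element of $S(u+\tau v)$ breaks in $Q$.*
3. *Some element of $S(u_*)$ breaks in $Q$.*

*Proof.* We first show that, for small $h>0$,
$$\varphi(u+v)\ge\varphi(u)+\langle v,z_h\rangle-Ch\omega\qquad\forall v\in L^2.\tag{4.6}$$

If $\lambda=0$, this follows from (4.2) and $z_h\in M_2$. For continuous $z$, we have to check that $\Gamma\le0$. By (W3) and Lemma 4.4, Lemma 4.3 applies to the target $(1-\eta)u+\eta z$ for small $\eta$. This change of target only multiplies $\Gamma$ by $1-\eta$.

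If $\lambda>0$, write $z=\Psi(\alpha)$ with a global minimum $\alpha$, and extend $z$ by the network. Replacing $(A_1,b_1)$ by $((1-h)A_1,b_1+hA_1\xi)$ gives a parameter $\alpha_h$ that realizes $z_h$ for both signs of $h$. By (4.3), $J_u(\alpha_h)\le V(u)+\Gamma'h+Ch^2$ for some $\Gamma'$. Optimality forces $\Gamma'=0$, and (4.6) follows.

Choose a nonzero smooth $\chi\ge0$ supported in $P$, and $\zeta\in C_c^\infty((\frac12,\frac32))$ with $\zeta(1)=\zeta'(1)=1$. Put
$$v:=\Lambda\,\chi(x')\,\zeta''(t/\theta),\qquad\Lambda\in\mathbb R.$$
This function is supported in the convex set $Q$ and is orthogonal to all affine functions. Thus $\langle v,y\rangle=0$ for every $y\in S(U)$ that does not break in $Q$, and in particular for $y=z$.

Write $j_z\circ T_h=a(x')+\beta(t-\theta)$. Integration in $t$ gives
$$\langle v,z_h\rangle=\Lambda\int_P\chi(x')\big(\beta\theta^2-a(x')\theta\big)\,dx'.$$
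If $z$ is continuous, then $a=0$ and $\beta=(1-h)\beta_z$. Otherwise $a$ has a fixed sign and is bounded away from zero, while $\beta$ is bounded. In both cases, $|\langle v,z_h\rangle|\ge c|\Lambda|h\omega$. By (4.6), we can fix $\Lambda$ such that $\varphi(u+v)>\varphi(u)$ for all small $h$. Since $\|v\|=O(h^{1/2})$, the size requirements hold for small $h$.

The convex function $\tau\mapsto\varphi(u+\tau v)$ is at least $\varphi(u)$, by (W1) applied to $z$. Let $\tau_*\in[0,1)$ be the largest number at which it equals $\varphi(u)$. Item 1 is the equality case of (W1), used in both directions. For $\tau_*<\tau\le1$ and $y\in S(u+\tau v)$, (W1) gives
$$\tau\langle v,y\rangle\ge\varphi(u+\tau v)-\varphi(u)>0,$$
which proves item 2. Item 3 follows by letting $\tau\downarrow\tau_*$, using Lemma 4.4 and the compactness of $Q$. ∎

*Proof of Theorem 3.1.* It suffices to find the required targets in each ball $U$ of Lemma 4.4. Put $\mathcal G(u):=\{g_z\mid z\in S(u)\}$, a subset of the $d$-dimensional space of affine functions of $x'$. By Lemma 4.4, if $u_k\to u$ in $U$ and $g_k\in\mathcal G(u_k)$, then a subsequence of $g_k$ converges to an element of $\mathcal G(u)$. In particular, $\mathcal G(u)$ is compact.

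Solutions with distinct $g_z$ are linearly independent. Indeed, each of finitely many distinct graphs contains an interior point of $Z$ that lies on none of the others, and only the corresponding solution is nonaffine near that point. An uncountable compact subset of $\mathbb R^d$ has the cardinality of the continuum. Hence we are done if $\mathcal G(u)$ is uncountable for some smooth $u\in U$. Assume from now on that it is countable for all smooth $u\in U$.

*Claim.* Let $u\in U$ be smooth, $F\subset\mathcal G(u)$ finite, $g\in F$, and $\varepsilon>0$. Then there are a smooth $u'\in U$ and $g'\in\mathcal G(u')$ with
$$\|u'-u\|<\varepsilon,\qquad F\subset\mathcal G(u'),\qquad0<|g'-g|<\varepsilon.$$

To prove this, consider the compact countable set
$$\mathcal E:=(F\setminus\{g\})\cup\{f\in\mathcal G(u)\mid|f-g|\ge\varepsilon\}.$$
Each $f\in\mathcal E$ agrees with $g$ only on a null subset of $B$. So there is an interior point of $B$ at which all $f\in\mathcal E$ differ from $g$. By compactness, $|f(x')-g(x')|\ge c>0$ holds for all $f\in\mathcal E$ on a closed ball $P$ around this point.

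Apply Lemma 4.5 to $P$ and a solution $z\in S(u)$ with $g_z=g$, with tolerances tending to zero. This gives smooth $u_k\to u$, sets $Q_k$ that shrink to the graph of $g$ over $P$, and $g_k\in\mathcal G(u_k)$ whose graphs meet $Q_k$. Thus $g_k\ne g$. For large $k$, no graph from $F$ meets $Q_k$, so $F\subset\mathcal G(u_k)$. A subsequence of $g_k$ converges to some $f\in\mathcal G(u)$ that agrees with $g$ at a point of $P$. Then $f\notin\mathcal E$, so $|f-g|<\varepsilon$. The claim follows.

Start with a smooth target in $U$ and one element of its set $\mathcal G$. Apply the claim repeatedly, adding $g'$ to $F$ at each step. Use tolerances whose sum is smaller than the distance from the initial target to $\partial U$, and let every element that ever enters $F$ play the role of $g$ infinitely often.

The targets converge to some $u_\infty\in U$. The union $F_\infty$ of the sets $F$ has no isolated points and lies in $\mathcal G(u_\infty)$. Its closure is a nonempty perfect subset of $\mathcal G(u_\infty)$ and therefore has the cardinality of the continuum. Since $F_\infty$ is infinite, the intermediate smooth targets prove the second assertion. ∎

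*Proof of Theorem 3.2.* By *data* we mean the pairs $(u,\lambda)$ in case 1 and the targets $u\in N_0$ in case 2. Consider the countably many open balls $O\subset L^2$ that meet $\Psi(D)$, have rational radius, and have their center in a fixed countable dense set. Let $2O$ be the concentric ball of twice the radius, and put
$$m_O:=\inf\{J_u(\alpha)\mid\Psi(\alpha)\in2O\},\qquad b_O:=\inf\{J_u(\alpha)\mid\Psi(\alpha)\in2O\setminus O\}.$$
These numbers are finite, because $\Psi(D)$ is connected and unbounded, and they depend continuously on the data. Hence the set $X_n$ of data for which some $O$ satisfies
$$V(u)<m_O<\min\{b_O,\ V(u)+1/n\}\tag{4.7}$$
is open. We show that it is dense.

Take a nonempty open set of data. We may assume that $W=\Pi$ on it; for $\lambda=0$ this uses Lemma 4.4. Choose data in this set and a solution for which $\kappa$ is maximal. By (W3), we may assume that this solution is the only one. By (W2) and Lemma 4.1, all solutions for all nearby data then have the same value of $\kappa$. Choose such data with a bounded target and apply (W3) again. We obtain $\lambda$, a bounded stable target $u$ with $\Pi(u)=\{z\}$, and a ball $U$ as in Lemma 4.4 on which $S=\Pi$, all within the given open set.

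Apply Lemma 4.5 to $u$ and $z$ with $P=B$. Choose $O\ni z$ so small that no element of $S(U)$ in the closure of $2O$ breaks in $Q$. By item 1 of that lemma, $z$ is the only solution for $u_*$ in this closure. Item 3 of Lemma 4.4 thus gives $V=m_O<b_O$ at $u_*$.

For $\tau$ slightly larger than $\tau_*$, the second inequality in (4.7) holds at $u+\tau v$ by continuity. By item 2 of Lemma 4.5, this target has no solution in the closure of $2O$. Item 3 of Lemma 4.4 then gives the first inequality. So $X_n$ is dense.

Now let the data lie in the residual set $\bigcap_nX_n$, and let $O$ satisfy (4.7). If $\lambda>0$, a minimizing sequence for $m_O$ is bounded, and its realizations eventually lie in $O$. Any accumulation point is a local minimum of (P) with value $m_O$.

If $\lambda=0$, we use Stechkin's theorem [11]: the points of a Hilbert space that have a nearest point in a given nonempty closed set form a residual set. After removing a meager set, we may assume that $u$ has a nearest point in the closure of $\Psi(D)\cap O$ for each of our balls. Under (4.7), this point lies in $2O$ and minimizes $\frac12\|\cdot-u\|^2$ on $M_2\cap2O$, with value $m_O$.

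In both cases, a subsequence of the values $m_O$ decreases strictly to $V(u)$. Finally, a path of nonincreasing loss cannot leave the open set $\{\alpha\mid\Psi(\alpha)\in2O,\ J_u(\alpha)<b_O\}$, because its realizations would have to pass through $2O\setminus O$. ∎

## 5. Sharpness and further consequences

By Mazur's theorem and (W1), a residual set of targets has at most one solution. Thus the dense set in Theorem 3.1 is meager, and "dense" cannot be improved to "residual".

The next result shows that an affine segment, which suffices for the spurious minima in [4], does not suffice for our theorems. It also exhibits a region in which the solutions for $\lambda=0$ are realized by parameters.

**Proposition 5.1.** *Let $K=[0,1]$, $L=1$, $w_1=w$, $\lambda=0$, and $\sigma_1(s)=s_+^\nu$ with $\nu\in\{1,2\}$. Let $z_0(x)=\sum_{j=1}^w(x-\bar a_j)_+^\nu$, where $0<\bar a_1<\dots<\bar a_w<1$.*

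1. *All elements of $M_2$ in an $L^2$-neighborhood of $z_0$ belong to $\Psi(D)$.*
2. *If $\nu=2$, every target in a neighborhood of $z_0$ has exactly one best approximation. It depends continuously on the target and is the only local minimizer on $M_2$ with nearly optimal value.*

*Proof.* Put $\Phi(b,v,a):=b+\sum_jv_j(x-a_j)_+^\nu$ and $\vartheta_0:=(0,(1,\dots,1),\bar a)$. Let networks $y_k$ converge to $z_0$ in $L^2$. They are piecewise polynomials of degree at most $\nu$, and each neuron supplies at most one knot. Every $\bar a_j$ must be approached by knots. After relabeling, the knot $a_j$ of the $j$-th neuron therefore tends to $\bar a_j$, and the polynomial pieces converge.

Depending on the sign of its input weight, the $j$-th neuron contributes either $v_j(x-a_j)_+^\nu$ or $v_j(x-a_j)_+^\nu-v_j(x-a_j)^\nu$. Here $v_j$ is the jump of the coefficient of $x^\nu$, so $v_j\to1$. On the leftmost piece, this coefficient is $-\sum v_j$, summed over the neurons of the second type, and it tends to zero. So for large $k$ there are no such neurons, and $y_k=\Phi(\vartheta_k)$ with $\vartheta_k\to\vartheta_0$.

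Consequently, for every closed ball $\mathcal B$ around $\vartheta_0$, the compact set $\Phi(\mathcal B)\subset\Psi(D)$ contains all elements of $M_2$ close to $z_0$. This proves item 1.

If $\nu=2$, then $\Phi$ is of class $C^2$ into $L^2$. Its derivative at $\vartheta_0$ is injective, since the functions $1$, $(x-\bar a_j)_+^2$, and $(x-\bar a_j)_+$ are linearly independent. For small $\mathcal B$ and $u$ near $z_0$, the function $\|\Phi(\cdot)-u\|^2$ is therefore strictly convex on $\mathcal B$. All nearly optimal elements of $M_2$ lie in $\Phi(\mathcal B)$ by the triangle inequality. This gives existence and both uniqueness statements. Continuity follows from uniqueness and compactness. ∎

For $\nu=1$, item 1 shows that, for targets near $z_0$, Theorems 3.1 and 3.2 produce global minima and spurious local minima of the unregularized problem (P) in parameter space. For $\nu=2$, item 2 shows that the conclusions of all three theorems fail for $\lambda=0$ and $p=2$.

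**Remark 5.2.**

- The effects disappear on finite training sets. There, the targets with several solutions form a meager semialgebraic set, which is nowhere dense. The values of the local minima form a countable semialgebraic set, which is finite. In contrast to the spurious minima of [4], our results thus distinguish the finite from the continuous sampling regime.
- Density and genericity in Theorems 3.1 and 3.2 refer to the $L^2$-topology. We make no claim about the uniform norm. We also leave open whether these two theorems extend to $p\ne2$, and whether case 1 of Theorem 3.2 holds for every fixed $\lambda>0$.
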